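# On the Value of Variance Information for Safe Wave Damping in a Vehicular Platoon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The benefit of macroscopic information is quantified for a platoon of $N+1$ unsaturated double integrators that cruises at its minimum safe time gap and is perturbed only through its leader. The cost adds the $q$-th powers of the $\mathcal L_q$ norms of all accelerations and excess gaps. For $3/2<q<\infty$, a mesoscopic control law is constructed whose only non-local input is the speed variance of vehicles ahead, known within a constant factor. It never violates the time gap. For every manoeuvre and every $N$, it costs at most a (large) constant times as much as a centralized planner that knows the future. Without advance warning, every safe controller loses at least a factor of order $N$ in the worst case. The optimal factor is found, up to constants, for every nondecreasing profile of warning times. The threshold $3/2$ is sharp for warnings that do not reveal the sign of the wave.

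## I. Introduction

Vehicle-to-Vehicle (V2V) and Vehicle-to-Infrastructure (V2I) links are expected to let automated vehicles drive closer together while damping traffic waves. The usual requirement is String Stability [1], which is known to be hard to obtain from local information at tight spacing [2]–[4].

Mesoscopic control supplements local measurements with statistics of the traffic ahead. Treiber, Kesting and Helbing [5] modelled drivers who enlarge their time gap with the speed variance. Mirabilio, Iovine, De Santis, Di Benedetto and Pola [6], [7] turned variance-driven spacing into a platoon controller and analysed its String Stability. Their analysis treats the macroscopic term as a perturbation that must be small, and stability also holds when that term is removed. Its benefit, an anticipatory response, is shown by simulation. Two questions remain: can a variance achieve something that local information cannot, and how much is lost by transmitting a variance instead of the trajectories themselves?

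We answer both for a platoon with no standing safety margin, perturbed through its leader. The benchmark is a centralized planner that knows the whole manoeuvre in advance. The cost is that of the abstract.

1. Let $3/2<q<\infty$, and let vehicle $i$ be warned $\ell_i$ time gaps before a wave reaches it, with $\ell_i$ nondecreasing. The best worst-case ratio to the benchmark, over all safe strategies, has order $\max\{1,\max_i i/(1+\ell_i)^2\}$. It is attained when the warning contains only a sampled and rounded speed variance (Theorem 1). The variance thus reduces the ratio from order $N$ to order one, and complete knowledge of the future gains only a further constant.
2. For $1<q\le3/2$, no safe strategy whose warning is independent of the sign of the wave has a bounded ratio (Theorem 2).
3. With the variance taken over all vehicles ahead, as in [6], a second tuning keeps the gaps bounded and makes the peak acceleration decay as $1/i$, for leaders with bounded speed and acceleration. This rate is optimal (Theorem 3).

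The difficulty is that a variance does not tell a vehicle whether the coming wave starts with braking or acceleration. Room must be made for both cases. Making room raises the variance seen further back, which calls for more room, and this loop has to be contractive on all time scales.

The architecture we use is that of [6]: acceleration feedforward, proportional-derivative feedback, and a spacing policy obtained by filtering a variance. The time-shifted reference follows [8], [9], and index-dependent gains appear in [10]. Opening a gap ahead of a wave is the principle of jam-absorption driving [11], [12], where the location of the jam is known or estimated and secondary jams are a recognized risk [13]. Recent work treats dynamic headways for merging [14] and permanent buffers [15]. Comparison with a clairvoyant controller is standard in competitive control [16], where predictions are typically signed forecasts of the disturbance [17]. Our lower estimate of the benchmark adapts the trace method of interpolation theory [18], and the threshold is related to one-sided approximation [19]. We know of no earlier guarantee of this kind based on variances alone.

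Section II gives the model and Section III the control tools. The control law and the results are in Section IV, followed by examples in Section V and conclusions in Section VI. Proofs are in the Appendix.

**Notation.** $\|\cdot\|$ is the $\mathcal L_q(\mathbb R)$ norm and $D=d/dt$. The standard deviation of $f$ on an interval $I$ is
$$\sigma(f;I)=\min_{c\in\mathbb R}\Big(\frac1{|I|}\int_I|f-c|^2\Big)^{1/2}.$$
It is subadditive in $f$, and $|I|\sigma^2(f;I)$ is nondecreasing in $I$. Constants $C_0$ are absolute. Constants $C,c>0$ may also depend on $q$ and on the design parameter $A$, but never on $N$ or on the manoeuvre.

## II. Modeling and Performance Definitions

### A. Platoon modeling

Vehicle $0$ leads the followers $1,\dots,N$, with
$$\dot p_i=v_i,\qquad \dot v_i=u_i. \tag{1}$$
The unit of time is the minimum time gap, and $L>0$ is the standstill distance. The *excess gap* is
$$g_i(t)=p_{i-1}(t-1)-p_i(t)-L, \tag{2}$$
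and the motion is *safe* if $g_i\ge0$ for all $i$ and $t$. A vehicle that learns its predecessor's motion one time unit late can keep $g_i=0$ by repeating that motion. This is Newell's model [8], and we call such a vehicle *passive*.

**Assumption 1.** For $t<0$ the leader has constant speed $\bar v$. Afterwards $u_0\in\mathcal L_q$ is arbitrary. There is no other disturbance, and speeds and inputs are not saturated.

We use the shifted trajectories
$$y_i(t)=p_i(t+i)+iL-\bar vt,\qquad w=y_0, \tag{3}$$
with $w=0$ for $t\le0$. Then $g_i(t+i)=y_{i-1}(t)-y_i(t)$ and $u_i(t+i)=\ddot y_i(t)$. The equilibrium is $y_i=0$, and a passive vehicle has $y_i=y_{i-1}$.

### B. Performance definitions

For $1<q<\infty$, the cost
$$J=\sum_{i=0}^N\|u_i\|^q+\sum_{i=1}^N\|g_i\|^q \tag{4}$$
penalizes acceleration and wasted road space. Given $w$, let $J^{\rm safe}(w)$ be its infimum over all safe trajectories $y_1,\dots,y_N$ on $\mathbb R$. Let $J^{\rm free}(w)\le J^{\rm safe}(w)$ be its infimum without the safety constraint.

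**Definition 1.** A *strategy* is any map $w\mapsto(y_1,\dots,y_N)$. It has *warning times* $\ell_i\ge 0$ if, for every $t$, $y_i$ on $(-\infty,t]$ is determined by $w$ on $(-\infty,t+\ell_i]$.

Physical causality corresponds to $\ell_i=i$. If information needs one time unit to pass from each vehicle to the next, then $\ell_i=0$.

**Definition 2.** The *ratio* of a safe strategy is the least $R\in[1,\infty]$ such that $J\le R\,J^{\rm safe}(w)$ for all $w$.

A finite ratio forces $y_i\equiv0$ when $w\equiv0$. In particular, it excludes permanent margins.

**Definition 3.** A strategy is *sign-blind* if, whenever $w=0$ on $(-\infty,t]$, the responses to $w$ and $-w$ coincide on $(-\infty,t]$.

## III. Control Tools

### A. Spacing policy

Fix $A=2^a$ with an integer $a\ge3$, and set
$$\omega_k=2^{-k},\qquad m_k=A2^k,\qquad \varepsilon=34/\sqrt A.$$
The followers are divided into consecutive *stages* $k=1,2,\dots$. Stage $k$ consists of at least $2m_k$ passive vehicles followed by $7n_k/8$ *active* ones, where $n_k$ is a multiple of $8$. The last stage is cut off at vehicle $N$.

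Let $Y_0=w$, and let $Y_k$ be the shifted trajectory of the last active vehicle of stage $k$, as if that stage were complete. The passive vehicles of stage $k$ all have trajectory $Y_{k-1}$.

The active vehicles of stage $k$ share one signal $\psi_k\ge0$. The desired excess gap $\rho_i$ of each of them is generated, from rest, by
$$(1+m_kD)^2B_k=\varepsilon m_k\psi_k,\qquad \rho_i(t)=B_k(t-i)/n_k. \tag{5}$$

### B. Macroscopic information

Let $h$ be the first active vehicle of stage $k$. At real time $t+h$, pool the speeds of the $m_k$ vehicles ahead of it over the last time unit. Vehicle $h-r$ contributes $\bar v+\dot Y_{k-1}$ on $[t+r-1,t+r]$. Hence the pooled standard deviation is $\sigma(\dot Y_{k-1};[t,t+m_k])$. A variance across vehicles is therefore a preview of the size of the coming wave.

It need not be known accurately. We use the conditions
$$\psi_k(t)\ge\sigma(\dot Y_{k-1};[t,t+m_k]), \tag{6}$$
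$$\psi_k(t)\le4\,\sigma(\dot Y_{k-1};[t-m_k,t+2m_k]). \tag{7}$$
Both hold for the following signal. At each multiple $t$ of $m_k$, compute $\sqrt2\,\sigma(\dot Y_{k-1};[t,t+2m_k])$, round it up to a power of two unless it is zero, and hold it for $m_k$ time units. We call this the *rounded variance signal*. It involves $2m_k$ vehicles, and the whole platoon receives on average at most $\sum_k1/m_k=1/A$ such numbers per time unit.

## IV. Mesoscopic Control Law

### A. Control strategy

Let $i$ be the $r$-th active vehicle of stage $k$. Put $c_i=n_k/(n_k-r+1)\in[1,8]$ and $\tilde g_i=g_i-\rho_i$. Starting from equilibrium, the vehicle applies
$$u_i(t)=\Big(1-\frac{c_i}{n_k}\Big)u_{i-1}(t-1)+c_i\big(2\omega_k\dot{\tilde g}_i+\omega_k^2\tilde g_i-\ddot\rho_i\big)(t). \tag{8}$$
Apart from $\psi_k$, this law uses only the vehicle's own state and its predecessor's motion delayed by one time unit. The feedback gains are bounded uniformly in $i$.

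**Lemma 1.** *Let $E_k$ solve $(D+\omega_k)^2E_k=\ddot Y_{k-1}$ from rest. The $r$-th active vehicle of stage $k$ has*
$$y_i=Y_{k-1}-\frac r{n_k}(E_k+B_k). \tag{9}$$
*If (6) holds, then $|E_k|\le B_k$, and hence $0\le g_i\le2\rho_i$.*

*Proof.* See Appendix A.

### B. Performance analysis

A wave of duration $T$ is absorbed efficiently by about $T^2$ vehicles. This suggests taking $n_k$ proportional to $4^k$.

**Lemma 2.** *Let $3/2<q<\infty$, $n_k=8\cdot4^k$, and let $A$ be large enough, depending only on $q$. Suppose that (6) and (7) hold and that each stage $k$ contains at most $\Gamma4^k$ vehicles, with $\Gamma\ge1$. Then $J\le C\,\Gamma J^{\rm free}(w)$ for all $N$ and $w$.*

*Proof.* See Appendices B and C.

**Theorem 1.** *Let Assumption 1 hold with $3/2<q<\infty$. Let $0\le\ell_1\le\dots\le\ell_N$ with $\ell_i\le i$, and define*
$$\Lambda=\max\Big\{1,\ \max_{1\le i\le N}\frac{i}{(1+\ell_i)^2}\Big\}. \tag{10}$$

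*(i) Every safe strategy with these warning times has ratio at least $c\Lambda$.*

*(ii) For a suitable choice of $A$ and of the stages, the law (5), (8) with the rounded variance signal is safe, has these warning times, and satisfies*
$$J\le C\Lambda\,J^{\rm free}(w)\le C\Lambda\,J^{\rm safe}(w)\quad\text{for every }w.$$

*The constants depend only on $q$.*

*Proof.* See Appendix D.

So a ratio bounded in $N$ is achievable exactly when $1+\ell_i$ is at least of order $\sqrt i$. The lower bound allows the warning to contain the entire trajectory of the leader. The upper bound holds even against a planner that may violate the time gap.

**Theorem 2.** *Under Assumption 1 with $1<q<\infty$, the following are equivalent.*

*(a) $q>3/2$.*

*(b) $J^{\rm safe}(w)\le CJ^{\rm free}(w)$ for all $N$ and $w$.*

*(c) There are safe, causal, sign-blind strategies whose ratios are bounded in $N$.*

*Proof.* See Appendix E.

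### C. String Stability analysis

We now replace (4) by peak bounds and use a variance over all vehicles ahead. Take $n_k=m_k$ and exactly $2m_k$ passive vehicles in stage $k$. Let $\psi_k(t)$ be four times the standard deviation of the speeds of vehicles $0,\dots,h-1$, pooled over the real-time interval $[t+h-1,t+h]$.

**Theorem 3.** *Let Assumption 1 hold with $q=\infty$, and let $A$ be a large enough absolute constant. If $|v_0-\bar v|\le\delta$ and $|u_0|\le\delta$, then this tuning gives, for all $N$, $i\ge1$ and $t$,*
$$0\le g_i\le\delta,\qquad |v_i-\bar v|\le40\delta,\qquad |u_i|\le C\delta/i.$$
*If $v_0\to v_\infty$, then $v_i\to v_\infty$ and $g_i\to0$ for each $i$.*

*Conversely, for one such leader manoeuvre, any trajectories with all $|g_j|\le\delta$ have $\|u_i\|_\infty\ge\delta/(18i)$. For the same manoeuvre, any safe strategy with $\ell_i=0$ that preserves the equilibrium has $\|u_i\|_\infty\ge\delta$ for every $i$.*

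*Proof.* See Appendix F.

In particular, speed and acceleration limits are respected for all $\delta$ below a bound independent of $N$.

## V. Examples

The examples are analytical, and $3/2<q<\infty$ throughout.

1. **V2V only.** If each hop takes a full time gap, then $\Lambda=N$. No controller improves on passive following by more than a constant in the worst case, whatever the messages contain. If each hop takes $1-\lambda$ time units, then $\ell_i=\lambda i$, and the ratio is at least of order $\min\{N,1/\lambda\}$.

2. **V2I.** For $\ell_i=i$ we get $\Lambda=1$. There are $O(\log N)$ stages, and an active vehicle $i$ uses the variance of $O(\sqrt i)$ vehicles. If warnings are limited to $m\ge1$ time units, the optimal ratio has order $1+N/m^2$.

3. **Mixed traffic.** Suppose that any $\mu$ consecutive followers include an equipped vehicle, and that the others follow Newell's model. Choose the active vehicles among the equipped ones. An interleaved passive vehicle repeats the shifted trajectory ahead of it, so (9) and the proof of Lemma 2 are unchanged. The ratio is at most $C(\Lambda+\mu)$, even against a planner that drives every vehicle.

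4. **Odd controllers.** If reversing the sign of $w$ reverses the response, safety for both signs forces $g_i\equiv0$. Then $J=(N+1)\|u_0\|^q$ and the ratio is at least $cN$. This covers all linear controllers, even with preview. It also covers linear laws driven by the signed statistic $\operatorname{sign}(\text{mean})\cdot(\text{standard deviation})$ of [6]. At minimum spacing the variance must be used without that sign.

## VI. Conclusions

For a platoon at its minimum time gap and costs with $q>3/2$, the speed variance ahead is worth a factor of order $N$. Up to a constant, it is worth as much as complete knowledge of the future.

These are scaling laws. The constants are very large and have not been optimized, so the tunings are not recommendations for short platoons. The guarantees concern waves entering through the leader of a platoon initially at equilibrium. They assume exact passive following, and safety relies on (6). Disturbances acting inside the platoon and manoeuvres large enough to saturate the vehicles remain open.

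## References

[1] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Autom. Control*, 1996.

[2] P. Seiler, A. Pant and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, 2004.

[3] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, 2010.

[4] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858.

[5] M. Treiber, A. Kesting and D. Helbing, "Understanding widely scattered traffic flows, the capacity drop, platoons, and times-to-collision as effects of variance-driven time gaps," arXiv:physics/0508222.

[6] M. Mirabilio, A. Iovine, E. De Santis, M. D. Di Benedetto and G. Pola, "On the utilization of macroscopic information for string stability of a vehicular platoon," arXiv:2003.12523.

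[7] M. Mirabilio, A. Iovine, E. De Santis, M. D. Di Benedetto and G. Pola, "String stability of a vehicular platoon with the use of macroscopic information," arXiv:2006.06422.

[8] G. F. Newell, "A simplified car-following theory: a lower order model," *Transp. Res. B*, 2002.

[9] B. Besselink and K. H. Johansson, "String stability and a delay-based spacing policy for vehicle platoons subject to disturbances," *IEEE Trans. Autom. Control*, 2017.

[10] M. E. Khatir and E. J. Davison, "Decentralized control of a large platoon of vehicles using non-identical controllers," *Proc. American Control Conf.*, 2004.

[11] R. Nishi, A. Tomoeda, K. Shimura and K. Nishinari, "Theory of jam-absorption driving," *Transp. Res. B*, 2013.

[12] Z. He, L. Zheng, L. Song and N. Zhu, "A jam-absorption driving strategy for mitigating traffic oscillations," *IEEE Trans. Intell. Transp. Syst.*, 2017.

[13] R. Nishi, "Theoretical conditions for restricting secondary jams in jam-absorption driving scenarios," arXiv:1902.01335.

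[14] G. Barkai, J. Kreiss, V. S. Varma and I.-C. Morărescu, "Transient-safe platooning via dynamic headway," arXiv:2606.16374.

[15] R. Korbmacher and A. Tordeux, "Breaking behavioral uniformity in traffic flow: analytical derivation and numerical verification of optimal cooperative buffering," arXiv:2610.11557.

[16] G. Goel and B. Hassibi, "Competitive control," *IEEE Trans. Autom. Control*, 2023.

[17] Y. Lin et al., "Perturbation-based regret analysis of predictive control in linear time varying systems," *NeurIPS*, 2021.

[18] J. Bergh and J. Löfström, *Interpolation Spaces*, Springer, 1976.

[19] B. Sendov and V. A. Popov, *The Averaged Moduli of Smoothness*, Wiley, 1988.

[20] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, Cambridge University Press, 1952.

## Appendix

### A. Proof of Lemma 1

Drop the index $k$, and put $Y=Y_{k-1}$ and $G=(E+B)/n$. In shifted time, (8) reads
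$$(n-r+1)\ddot y_i=(n-r)\ddot y_{i-1}+(2\omega D+\omega^2)\big(n(y_{i-1}-y_i)-B\big)-\ddot B.$$
Suppose $y_{i-1}=Y-(r-1)G$ and substitute $y_i=Y-rG$. The last two terms become $2\omega\dot E+\omega^2E-\ddot B=\ddot Y-n\ddot G$. The equation then holds because $(n-r)(r-1)+n=r(n-r+1)$. Uniqueness of solutions and induction on $r$ give (9).

Next, $E=H*\ddot Y$ with $H(x)=xe^{-\omega x}$ for $x\ge0$. Choose a piecewise linear partition of unity $(\eta_l)_{l\ge0}$ on $[0,\infty)$, with $\eta_l$ supported in $[lm/4,(l+2)m/4]$ and $|\eta_l'|\le4/m\le\omega$. The function $H\eta_l$ vanishes at both ends of this interval. Hence $H_l=(H\eta_l)'$ has zero integral, and
$$E(t)=\sum_l\int H_l(x)\dot Y(t-x)\,dx.$$
We have $|H_l(x)|\le(1+2\omega x)e^{-\omega x}\le2e^{-\omega x/2}$. Since $\omega m=A$,
$$\|H_l\|_2\le2\omega^{-1/2}e^{-Al/8}\le2\omega^{-1/2}e^{-l/4}.$$

Let $I_l=[(l+2)m/4,(l+3)m/4]$. For $x\in I_l$, the window $[t-x,t-x+m]$ contains every time at which the $l$-th term evaluates $\dot Y$. Subtract the mean of $\dot Y$ on that window and apply Cauchy–Schwarz and (6). The $l$-th term is at most $\|H_l\|_2\sqrt m\,\psi(t-x)$ in absolute value. Averaging over $x\in I_l$ gives
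$$|E(t)|\le\frac8{\sqrt A}\sum_le^{-l/4}\int_{I_l}\psi(t-x)\,dx.$$
On the other hand, the $I_l$ have disjoint interiors, so (5) gives
$$B(t)=\varepsilon\int_0^\infty\frac xm e^{-x/m}\psi(t-x)\,dx\ \ge\ \frac{17e^{-3/4}}{\sqrt A}\sum_le^{-l/4}\int_{I_l}\psi(t-x)\,dx.$$
As $17e^{-3/4}>8$, we obtain $|E|\le B$. The excess gap in shifted time is $G$, which therefore lies in $[0,2B/n]$. ∎

### B. Auxiliary estimates

Define the commuting causal filters
$$F_k=\frac{\omega_k}{D+\omega_k},\qquad \Pi_k=1-(1-F_k)^2,\qquad P_k=\tfrac18+\tfrac78\Pi_k,$$
and $Q_{k,j}=P_k\cdots P_{j+1}$, with $Q_{k,k}=1$. Since $E_k=(1-F_k)^2Y_{k-1}$, equation (9) gives $Y_k=P_kY_{k-1}-\frac78B_k$. Therefore
$$Y_k=Q_{k,0}w-Z_k,\qquad Z_k=\tfrac78\sum_{j=1}^kQ_{k,j}B_j. \tag{11}$$
Every trajectory in stage $k$ is a convex combination of $Y_{k-1}$ and $Y_k$.

**Lemma 3.** *For $1\le q\le\infty$ and $0\le j\le k$,*
$$\begin{aligned}\|Q_{k,j}f\|&\le20\|f\|,\\ 2^k\|Q_{k,j}\dot f\|&\le160\|f\|+2^j\|\dot f\|,\\ 4^k\|Q_{k,j}\ddot f\|&\le C_0\big(\|f\|+2^j\|\dot f\|+4^j\|\ddot f\|\big).\end{aligned}$$

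*Proof.* Write $|\cdot|$ for the total variation of an impulse response, which bounds every $\mathcal L_q$ gain. We have $|F_l|=1$. The impulse response of $\Pi_l$ is $\omega_l(2-\omega_lt)e^{-\omega_lt}$, so $|\Pi_l|=1+2e^{-2}<4/3$. Moreover,
$$D\Pi_l=\omega_l(1-F_l)(2-F_l),\qquad 1-\Pi_l=\omega_l^{-1}DF_l(1-F_l).$$
Hence $|D\Pi_l|\le6\omega_l$ and $|\Pi_k(1-\Pi_l)|\le12\cdot2^{l-k}$.

Consider a product $\Pi_{l_1}\Pi_{l_2}\cdots$ with $l_1>l_2>\cdots$. Appending the $r$-th factor, $r\ge2$, changes it by at most $12\cdot2^{1-r}(4/3)^{r-2}=6(2/3)^{r-2}$. Every such product thus has norm at most $4/3+18<20$. The first estimate follows, because $Q_{k,j}$ is a convex combination of these products, the empty one included.

Let $\alpha_k$ and $\beta_k$ be the left sides of the other two estimates. For $k>j$, the identity $Q_{k,j}=(\frac18+\frac78\Pi_k)Q_{k-1,j}$ and the bound on $D\Pi_k$ give
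$$\alpha_k\le\tfrac14\alpha_{k-1}+120\|f\|,\qquad \beta_k\le\tfrac12\beta_{k-1}+12\alpha_{k-1}.$$
Iterating from $k=j$ proves both. ∎

Put $x_j=\|\psi_j\|$. By (5),
$$\|D^sB_j\|\le2^s\varepsilon m_j^{1-s}x_j,\qquad s=0,1,2. \tag{12}$$
Combining this with Lemma 3 and $2^j\le m_j$ gives, for $k\ge j$,
$$\|D^sQ_{k,j}B_j\|\le C_0\,\varepsilon m_jx_j\max\{m_j,2^k\}^{-s},\qquad s=1,2. \tag{13}$$

**Lemma 4.** *Let $1\le q<\infty$, $\nu=\max\{0,1/q-1/2\}$, and $S_kf(t)=\sigma(f;[t-m_k,t+2m_k])$. If $m_k/T$ is a positive integer, then*
$$\|S_kf\|\le3m_k\|\dot f\|,\qquad \|S_kf\|\le C_0(m_k/T)^\nu\big(\|f\|+T\|\dot f\|\big).$$

*Proof.* The first estimate follows from $\sigma(f;I)\le\int_I|\dot f|$ and Young's inequality. For $q\ge2$, Jensen's inequality gives $\|S_kf\|\le\|f\|$. For $q<2$, cut the window into $n=3m_k/T$ intervals $I$ of length $T$. Then
$$(S_kf(t))^q\le n^{-q/2}\sum_I\sup_I|f|^q\le\frac{C_0\,n^{-q/2}}T\int_{t-m_k}^{t+2m_k}\big(|f|^q+T^q|\dot f|^q\big).$$
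Integration in $t$ produces the factor $n^{1-q/2}=n^{q\nu}$. ∎

### C. Proof of Lemma 2

Let $K$ be the number of stages that contain an active vehicle. If $K\ge1$, then $4^{K-1}\le N$. Define
$$\theta=2/q-1,\qquad z_k=2^{k\theta}x_k,\qquad b_k=4^{k/q}\|Q_{k,0}\ddot w\|.$$

*Step 1: the variance loop is contractive.* By (7), (11) and subadditivity,
$$\psi_k\le4S_k(Q_{k-1,0}\dot w)+4\sum_{j<k}S_k(Q_{k-1,j}\dot B_j). \tag{14}$$
This is the only use of (7). The first term has norm at most $12m_k\|Q_{k-1,0}\ddot w\|$.

For the $j$-th term, let $d=k-j$, $T=\max\{m_j,2^k\}$ and $f=Q_{k-1,j}\dot B_j$. By (13), $\|f\|+T\|\dot f\|\le C_0\varepsilon(m_j/T)x_j$. Also $m_k/T=\min\{2^d,A\}$ and $m_j/T=\min\{1,A2^{-d}\}$. Lemma 4 now yields
$$z_k\le Cb_{k-1}+\sum_{d=1}^{k-1}\gamma_dz_{k-d}, \tag{15}$$
where
$$\gamma_d=C_0\,\varepsilon\,2^{d\theta}\min\{2^d,A\}^\nu\min\{1,A2^{-d}\}.$$
In particular, every $z_k$ is finite.

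Let $\kappa=\max\{0,3/q-3/2\}$, so that $\nu+\theta\le\kappa$. For $d\le a$ we have $\gamma_d\le C_0\varepsilon A^\kappa$. For $d>a$ we have $\gamma_d\le C_0\varepsilon A^\kappa2^{-(d-a)(1-\theta)}$, and $1-\theta>2/3$. Thus
$$\sum_d\gamma_d\le C_0\,a\,A^{\kappa-1/2}.$$
The hypothesis $q>3/2$ says exactly that $\kappa<1/2$. For large $A$ the sum is therefore at most $1/2$. Young's inequality for sequences, applied to (15), gives
$$\sum_{k=1}^Kz_k^q\le C\sum_{k=0}^Kb_k^q. \tag{16}$$

*Step 2: the cost of the controller.* By Lemma 1 and (12), the excess gaps of stage $k$ cost at most $n_k(2\|B_k\|/n_k)^q\le Cz_k^q$. By (11) and (13),
$$4^{k/q}\|\ddot Y_k\|\le b_k+C\sum_{j=1}^k2^{-(k-j)(2-2/q)}z_j.$$
Young's inequality and (16) give $\sum_{k=0}^K4^k\|\ddot Y_k\|^q\le C\sum_{k=0}^Kb_k^q$.

The accelerations of a stage $k\le K$ cost at most $\Gamma4^k(\|\ddot Y_{k-1}\|^q+\|\ddot Y_k\|^q)$. A final stage with only passive vehicles costs at most $\Gamma4^{K+1}\|\ddot Y_K\|^q$, and the leader costs $b_0^q$. Hence
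$$J\le C\,\Gamma\sum_{k=0}^Kb_k^q. \tag{17}$$

*Step 3: the cost of any planner.* Let $y_0^*=w,y_1^*,\dots,y_N^*$ be arbitrary trajectories with finite cost $J^*$. Set
$$\zeta_i=\|\ddot y_i^*\|+\frac1i\Big(\|\ddot w\|+\sum_{j=1}^i\|y_{j-1}^*-y_j^*\|\Big).$$
Hardy's inequality [20] states that, for $q>1$ and $\xi_j\ge0$,
$$\sum_i\Big(\frac1i\sum_{j\le i}\xi_j\Big)^q\le\Big(\frac q{q-1}\Big)^q\sum_j\xi_j^q.$$
It gives $\sum_{i=1}^N\zeta_i^q\le CJ^*$.

Let $i\le\min\{4^k,N\}$ and $f=w-y_i^*$. Write $\ddot w=\ddot y_i^*+\ddot f$, and use Lemma 3 together with $\|\dot f\|\le C_0(\|f\|+\|\ddot f\|)$. This gives
$$\|Q_{k,0}\ddot w\|\le20\|\ddot y_i^*\|+C_04^{-k}\big(\|f\|+\|\ddot w\|+\|\ddot y_i^*\|\big)\le C\zeta_i.$$
For $2\le k\le K$, sum the $q$-th powers over $4^{k-2}<i\le4^{k-1}$. This bounds $b_k^q$ by $C$ times the sum of $\zeta_i^q$ over that range. The ranges are disjoint and lie in $\{1,\dots,N\}$. Also $b_0,b_1\le C\|\ddot w\|$. Therefore $\sum_{k=0}^Kb_k^q\le CJ^*$. Taking the infimum over $y^*$ and using (17) completes the proof. ∎

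### D. Proof of Theorem 1

*(ii)* Choose $A$ and $n_k$ as in Lemma 2. In stage $k$, after the first $2m_k$ passive vehicles, add passive vehicles until reaching an index $i$ with $\ell_i\ge4m_k$. Start the active vehicles there. If there is no such index, all remaining vehicles are passive.

The rounded signal $\psi_k(t)$ depends on $Y_{k-1}$ only up to time $t+2m_k$. By induction, the active trajectories of stage $k$ and the passive trajectories of stage $k+1$ depend on $w$ only up to $t+2(m_1+\dots+m_k)<t+4m_k$. Since $\ell_i$ is nondecreasing, the warning times are respected.

If $\ell_i<4m_k$, then $i\le\Lambda(1+4m_k)^2$. So stage $k$ has at most
$$2m_k+\Lambda(1+4m_k)^2+7\cdot4^k\le C\Lambda4^k$$
vehicles. Lemmas 1 and 2 now apply. Taking $\ell_i=i$ also shows that
$$J^{\rm safe}(w)\le CJ^{\rm free}(w). \tag{18}$$

*(i)* Fix a smooth function $\varphi$ supported in $[0,2]$, nondecreasing on $[0,1]$ and nonincreasing on $[1,2]$, with $\varphi(1)=1$. Consider a safe strategy with finite ratio $R$. Fix $n\le N$, and put $M=1+\ell_n$ and $w(t)=-\varphi(t/M)$.

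For $i\le n$, the response up to time $-M$ equals the response to $w\equiv0$, which is zero. Safety gives $y_i(M)\le w(M)=-1$. Hence
$$1\le\int_{-M}^M(M-t)|\ddot y_i|\,dt\le(2M)^{2-1/q}\|\ddot y_i\|,$$
and $J\ge n(2M)^{1-2q}$.

With $n'=\lceil M^2\rceil$, the trajectories $y_i^*=\max\{0,1-i/n'\}\,w$ show that
$$J^{\rm free}(w)\le n'\|\ddot w\|^q+(n')^{1-q}\|w\|^q\le CM^{3-2q}.$$
By (18), $R\ge cn/M^2$. Maximizing over $n$ and using $R\ge1$ proves the claim. ∎

### E. Proof of Theorem 2

*Suppose $q>3/2$.* Statement (b) is (18). For (c), use the stages of Appendix D with $\ell_i=i$ and the signals
$$\psi_k(t)=\sigma(Q_{k-1,0}\dot w;[t,t+m_k])+\sigma(\dot Z_{k-1};[t,t+m_k]).$$
They are causal in real time. By subadditivity and (11), they satisfy (6) and (14). The strategy is therefore safe and has bounded ratio.

By induction on $k$, the signals $\psi_k$, $B_k$ and $Z_k$ are unchanged when $w$ is replaced by $-w$. Each $y_i$ is thus a causal linear filter of $w$ plus an even function of $w$. This makes the strategy sign-blind.

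*Suppose $1<q\le3/2$.* Let $\|\cdot\|_{(t)}$ be the $\mathcal L_q$ norm on $(-\infty,t]$, and let $J_t$ be the cost computed with this norm in shifted time. The Sobolev inequality on $[t-T,t]$ gives, by scaling,
$$|f(t)|+T|\dot f(t)|\le CT^{-1/q}\big(\|f\|_{(t)}+T^2\|\ddot f\|_{(t)}\big).$$
Let $U_t=\{1\le i\le N:|y_i(t)|+|\dot y_i(t)|\ge1/2\}$. For $i\in U_t$, the choice $T=\sqrt i$ gives
$$c\,i^{1/2-q}\le\big(i^{-1}\|y_i\|_{(t)}+\|\ddot y_i\|_{(t)}\big)^q.$$
Bound $\|y_i\|_{(t)}$ by $\|w\|_{(t)}+\sum_{j\le i}\|y_{j-1}-y_j\|_{(t)}$ and apply Hardy's inequality. Since $i^{1/2-q}\ge1/i$,
$$\sum_{i\in U_t}\frac1i\le C\big(J_t+\|w\|_{(t)}^q\big). \tag{19}$$

For $w=-\varphi$, every safe motion has $U_1=\{1,\dots,N\}$. By (19), $J^{\rm safe}(-\varphi)\to\infty$ as $N\to\infty$. The choice $y_i=0$ for $i\ge1$ shows that $J^{\rm free}(-\varphi)$ stays bounded. So (b) fails.

Now suppose that (c) holds with ratio at most $R$. For $w=\varphi$, the choice $y_i=0$ is safe, so the strategy costs at most $CR$. By sign-blindness, its response to $w=-\varphi$ has $J_0\le CR$. For that response, (19) gives
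$$\sum_{i\in U_0}1/i\le CR. \tag{20}$$

A follower outside $U_0$ has $y_i(0)+\dot y_i(0)>-1/2$ and $y_i(1)\le-1$, which forces $\|\ddot y_i\|\ge1/2$. Hence $N-|U_0|\le2^qR\,J^{\rm safe}(-\varphi)$.

For $T\ge1$, the trajectories $y_i(t)=-\varphi(1+(t-1)/T)$, $i\ge1$, are safe and cost at most $C(T+NT^{1-2q})$. With $T=N^{1/(2q)}$ this is at most $C\sqrt N$. Thus $U_0$ omits at most $CR\sqrt N$ indices, and the left side of (20) is at least $\frac12\log N-\log(1+CR)$. This is a contradiction for large $N$. ∎

### F. Proof of Theorem 3

All norms here are $\mathcal L_\infty$ norms. At most $5m_k$ vehicles precede the first active vehicle of stage $k$. The standard deviation over the nearest $m_k$ of them is therefore at most $\sqrt5$ times that over all of them. So (6) holds and the motion is safe. Moreover, $x_k\le4\max_{j<k}\|\dot Y_j\|$.

We prove $\|\dot Y_k\|\le40\delta$ by induction, the case $k=0$ being assumed. If the bound holds below $k$, then $x_j\le160\delta$ for $j\le k$. By (11), Lemma 3 and (13),
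$$\|\dot Y_k\|\le20\delta+C_0\varepsilon\delta\sum_{j=1}^k\min\{1,A2^{j-k}\}\le20\delta+C_0\,a\,\varepsilon\delta.$$
This is at most $40\delta$ for large $A$, and the speed bound follows.

By Lemma 1 and (12), $g_i\le2\varepsilon x_k\le320\varepsilon\delta\le\delta$ for large $A$. Lemma 3 with $f=\dot w$, together with (13), gives
$$\|\ddot Y_k\|\le161\cdot2^{-k}\delta+C4^{-k}\delta\sum_{j=1}^km_j\le C2^{-k}\delta.$$
Vehicles in stage $k$ have $i\le6m_k$, so $|u_i|\le C\delta/i$.

Suppose that $\dot Y_j\to v_\infty-\bar v$ for all $j<k$. Then $\psi_k$, $B_k$ and $\dot B_k$ tend to zero. So do $E_k=\omega_k^{-1}F_k(1-F_k)\dot Y_{k-1}$ and $\dot E_k=(1-F_k)^2\dot Y_{k-1}$, because these stable filters have zero static gain. Convergence follows from (9) by induction on $k$.

For the converse, take $u_0=-\delta$ on $[0,1]$ and zero elsewhere. For $T\ge1$,
$$w(T)-2w(0)+w(-T)=-\delta(T-1/2).$$
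If all $|g_j|\le\delta$, then $|y_i-w|\le i\delta$, and hence $T^2\|u_i\|\ge\delta(T-1/2)-4i\delta$. The choice $T=9i$ gives $\|u_i\|\ge\delta/(18i)$.

Finally, a safe strategy without warning that preserves the equilibrium has $y_i=0$ on $(-\infty,0]$ and $y_i(1)\le w(1)=-\delta/2$. This forces $\|u_i\|\ge\delta$. ∎
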